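# Multi-Task Averaging on a Network: Triangles, Independent Sets and the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which patterns of data sharing let multi-task estimation deliver its known benefits. The $T$ tasks are the vertices of a graph, and each task may use its own data and its neighbors' data in any way. We consider three goals.

First, the single-task averages can be dominated if and only if the graph contains a triangle. This follows from a reduction to cliques that holds for tasks with unrelated input spaces and models.

Second, identical tasks can be pooled almost perfectly, with vanishing average harm when they are not identical, if and only if the independence number is $o(T)$. We give finite-sample bounds for every graph.

Third, the least worst-case excess risk over centralized multi-task averaging, among all estimators, is the value of a semidefinite program. For constant similarity it is governed by a graph parameter that equals the Lovász number on vertex- and edge-transitive graphs.

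The three criteria are distinct. A network in which every task sees half of all the data can fail all three.

**Keywords:** multi-task learning, multi-task averaging, Stein's paradox, negative transfer, independence number, Lovász number

## 1. Introduction

Multi-task learning promises that tasks estimated together do better than tasks estimated apart. Its basic design decision is which tasks to connect. Feldman et al. (2011) encode this decision in a matrix of pairwise similarities and study the resulting estimator of $T$ means, *multi-task averaging* (MTA). For two tasks they find when MTA beats the sample averages and which similarity is best. They leave open how the ties should be specified in general.

We ask which patterns of ties can work at all. We fix a graph and allow each task to use *any* function of the data in its neighborhood. This covers every way of estimating similarities from those data. It models institutions that share data with partners who may not pass it on, and nonlinear filters with a fixed window. One may want such a method to provide

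(a) **dominance:** total risk never above that of the sample averages, and sometimes below;

(b) **safe pooling:** vanishing average risk when the tasks are identical, and vanishing average harm whatever the tasks are; or

(c) **parity:** average risk asymptotically no worse than that of centralized MTA with constant similarity, whatever the tasks are.

All three are attainable on the complete graph. One might expect them to remain attainable whenever each task has many neighbors. Table 1 shows that the answer depends on the structure of the graph instead.

*Table 1: Attainable goals on five families with degree tending to infinity.*

| Network | (a) | (b) | (c) |
|---|---|---|---|
| Disjoint cliques | yes | yes | yes |
| Balanced complete bipartite | no | no | no |
| Balanced complete tripartite | yes | no | no |
| Frankl–Rödl | no | yes | no |
| Triangle-free, non-bipartite Ramanujan | no | yes | yes |

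We give a necessary and sufficient condition for each goal. Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 states the characterizations and gives an explicit estimator whose similarities are computed from the outputs. Section 5 verifies Table 1, and Section 6 lists open questions. The main proofs are in the appendices.

## 2. Local Multi-Task Estimation

Except in Theorem 1, the tasks have equally many Gaussian samples with a common known variance. After rescaling, the sample averages are independent, with

$$Y_t\sim\mathcal N(\mu_t,1),\qquad t=1,\dots,T.$$

The vector $\mu$ is arbitrary and unknown. Let $G$ be an undirected graph on the tasks, let $\partial t$ be the set of neighbors of $t$, and let $S_t=\partial t\cup\{t\}$. An estimator $\delta$ is *local* if each $\delta_t$ is a function of $(Y_s)_{s\in S_t}$. Its risks are

$$r_t(\delta,\mu)=\mathrm E_\mu(\delta_t-\mu_t)^2,\qquad R(\delta,\mu)=\sum_t r_t(\delta,\mu).$$

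The sample averages have $r_t=1$ and $R=T$. By Jensen's inequality, randomization does not help.

For a symmetric non-negative similarity matrix $A$ with Laplacian $L_A$, the MTA estimate is

$$W_AY,\qquad W_A=(I+L_A)^{-1},$$

where the regularization constant is absorbed into $A$. This estimator is generally not local, and serves as our centralized benchmark. Throughout, $c$ and $C$ denote positive absolute constants.

*Table 2: Key notation.*

| Symbol | Meaning |
|---|---|
| $d_t$, $D$ | degree of task $t$, maximum degree |
| $\alpha$ | size of the largest independent set of $G$ |
| $\vartheta$ | Lovász number of $G$ |
| $\mathcal M_G$ | real $T\times T$ matrices with $V_{ts}=0$ for $s\notin S_t$ |
| $\mathbf 1$, $J$ | all-ones vector and matrix |
| $\bar\mu$, $\tau^2$ | $T^{-1}\sum_t\mu_t$ and $T^{-1}\sum_t(\mu_t-\bar\mu)^2$ |

## 3. Related Work

The sample averages are admissible for $T\le2$ and inadmissible for $T\ge3$ (Stein, 1956; James and Stein, 1961). Feldman et al. (2014) relate this to MTA. The closest predecessor of our first theorem is Gutmann (1982), who showed that Stein's paradox disappears when each estimate may use only present and past data. That is an acyclic sharing pattern, and we treat every pattern.

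Doing well at a favored parameter while limiting the worst-case risk is the problem of Hodges and Lehmann (1952) and Bickel (1983); see Koenker and Gu (2026) for a recent treatment. Efron and Morris (1972) limit the harm to individual coordinates. Marienwald et al. (2021), Duan and Wang (2023) and Blanchard et al. (2024) adapt to unknown task relatedness. These works place no network restriction on access to the data.

Biau et al. (2016) study estimation of a common mean by repeated communication over a network. Achddou et al. (2024) study online multi-task learning with communication between neighbors. The independence number appears in regret bounds for online learning (Mannor and Shamir, 2011; Cesa-Bianchi et al., 2020). Our setting has one round and no feedback.

The optimality of linear rules in Theorem 3 follows a known pattern in team decision theory (Radner, 1962; Gattami et al., 2012). Our contribution there is the resulting graph parameter and its link to Lovász (1979). The proof of Theorem 2 uses two independent draws from a prior, as in second-moment lower bounds for testing (Ingster and Suslina, 2003). We use them for the opposite purpose, to prove that good tests exist. To our knowledge, none of the three network characterizations has appeared before.

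## 4. Analysis of Local Estimators

### 4.1 Two Groups of Tasks

Consider a complete bipartite graph whose right-hand means are all $0$ and whose left-hand means are all $a$. The neighbors of a left-hand task look exactly as they would if all tasks were identical. A rule that pools aggressively when $a=0$ therefore misleads half of the network for some moderate $a$.

The same argument applies to any large independent set. The main work in Section 4.3 is to show that there is no other obstruction to safe pooling.

### 4.2 Dominance Reduces to Cliques

Our first result allows each task its own input space and model. Task $t$ has data $X_t\sim P_{t,\theta_t}$, independent across tasks, and a target $\mu_t(\theta_t)$ in a Euclidean space. The parameters $\theta_t$ vary freely, and the loss is summed squared error. For each $t$, the laws $P_{t,\theta_t}$ form a measurable family and are mutually absolutely continuous.

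Each task has a baseline estimator $b_t(X_t)$ of finite risk. We assume it is *extended Bayes*: for every $\eta>0$, there is a prior under which its Bayes risk is finite and within $\eta$ of the optimum. Gaussian sample averages have this property.

The sets $S_t\ni t$ may now be arbitrary, so sharing may be one-way. A *clique* is a set of tasks each of which sees all the others.

**Theorem 1.** *A local estimator dominates the baselines if and only if, for some clique $U$, the baselines $(b_t)_{t\in U}$ are inadmissible in the problem consisting of the tasks in $U$ alone.*

Call $\delta$ *shift-equivariant* if $\delta(Y+m\mathbf 1)=\delta(Y)+m\mathbf 1$ almost everywhere, for each $m\in\mathbb R$. Averaging with weights estimated from differences of sample averages has this property.

**Corollary 1.** *In the model of Section 2, a local estimator dominates $Y$ if and only if $G$ contains a triangle. A shift-equivariant local estimator dominates $Y$ if and only if $G$ contains a clique of four tasks.*

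**Proof:** Both results are proved in Appendix A.

Thus on a triangle-free network, every local method that gains somewhere must lose elsewhere.

### 4.3 Safe Pooling and the Independence Number

Define the risk for identical tasks and the worst-case total negative transfer by

$$P(\delta)=\sup_{m\in\mathbb R}R(\delta,m\mathbf 1),\qquad H(\delta)=\sup_\mu\sum_t\big(r_t(\delta,\mu)-1\big)_+ .$$

In $H$, gains on some tasks do not offset harm to others. The *cost of safe pooling* is

$$\mathcal C(G)=\inf_{\delta\text{ local}}\big[P(\delta)+H(\delta)\big].$$

**Theorem 2.** *For every graph,*

$$c\,\max\Big\{\alpha,\ \frac{T}{\sqrt{D+1}}\Big\}\ \le\ \mathcal C(G)\ \le\ C\sqrt{\alpha T}\,\log\frac{eT}{\alpha}. \tag{1}$$

*The upper bound is attained by a shift-equivariant local estimator whose components are convex combinations of sample averages. For every $\mu$, that estimator also satisfies*

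$$R(\delta,\mu)\le C\sqrt{\alpha T}\,\log\frac{eT}{\alpha}+C(D+1)T\tau^2. \tag{2}$$

**Corollary 2.** *For any sequence of graphs, the following are equivalent:*

1. *$\alpha=o(T)$;*
2. *$\mathcal C(G)=o(T)$;*
3. *some local estimators satisfy $R(\delta,0)=o(T)$ and $\sup_\mu R(\delta,\mu)=O(T)$.*

**Proof:** See Appendix B.

The gap between $\alpha$ and $\sqrt{\alpha T}$ cannot be closed. For disjoint cliques of equal size, the lower bound in (1) is $c\sqrt{\alpha T}$. For one clique together with $\alpha-1$ isolated tasks, applying (1) to the clique gives $\mathcal C(G)\le\alpha+C\sqrt T\log(eT)$.

In the estimator, a task pools only if its neighbors pass a test of homogeneity. The difficulty is that a task can differ from nearly all of its neighbors while those neighbors agree with one another. We show that if this could be concealed at many tasks, two independent configurations of means would together produce a large independent set.

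### 4.4 Parity with MTA and the Lovász Number

The price of locality relative to MTA is

$$\mathrm{Reg}(G,A)=\inf_{\delta\text{ local}}\ \sup_\mu\big[R(\delta,\mu)-R(W_AY,\mu)\big].$$

Define the graph parameter

$$\zeta(G)=\min\big\{\operatorname{tr}W:\ W\in\mathcal M_G,\ \ W\mathbf 1=\mathbf 1,\ \ \|I-W\|_{\rm op}\le1\big\}. \tag{3}$$

**Theorem 3.** *For every graph and every similarity matrix,*

$$\mathrm{Reg}(G,A)=\min\big\{\|V\|_F^2:\ V\in\mathcal M_G,\ (I-V)^\top(I-V)\preceq(I-W_A)^2\big\}-\|W_A\|_F^2. \tag{4}$$

*A minimizer gives an estimator $VY$ that is optimal among all local estimators. For constant similarity, $W_A=(1-\lambda)I+\lambda J/T$ with $0<\lambda<1$, and*

$$2\lambda(1-\lambda)(\zeta-1)\ \le\ \mathrm{Reg}(G,A)\ \le\ 2\lambda(\zeta-1). \tag{5}$$

Both (3) and (4) are semidefinite programs, by Schur complements. For fixed $\lambda$, parity holds exactly when $\zeta=o(T)$.

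**Lemma 1.**

1. *For every graph, $\zeta\ge\vartheta^2/(2T)\ge\alpha^2/(2T)$.*
2. *If $G$ is $D$-regular, $D\ge1$, with least adjacency eigenvalue $-m$, then $\zeta\le Tm/(D+m)$.*
3. *If $G$ is also vertex- and edge-transitive, then $\zeta=\vartheta=Tm/(D+m)$.*
4. *If $G$ is triangle-free and $D\ge1$, then $\zeta\ge T/(4\sqrt D)$.*

**Proof:** Theorem 3 and Lemma 1 are proved in Appendix C.

By part 1, parity implies safe pooling. Section 5 shows that the converse fails.

### 4.5 Estimating Similarity from the Outputs

The tests in Theorem 2 come from a minimax argument and are not explicit. When $\zeta$ is small, an explicit rule gives a weaker form of safety. Feldman et al. (2011, Section 7) use a Gaussian kernel on the sample averages as a similarity. We combine that kernel with a minimizer $W$ of (3):

$$\delta_t=Y_t+\frac1{h^2}\sum_sW_{ts}\,e^{-(Y_s-Y_t)^2/(2h^2)}\,(Y_s-Y_t). \tag{6}$$

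This local rule is an unnormalized relative of the bilateral filter (Tomasi and Manduchi, 1998).

**Theorem 4.** *For every graph, every $h>0$ and every $\mu$, the estimator (6) satisfies*

$$R(\delta,\mu)\le T+\frac{2\zeta}{h^2}-\frac T{h^2}\Big(1-\frac{3(1+\tau^2)}{h^2}\Big)_+ .$$

**Proof:** See Appendix D.

Suppose an expert believes that $\tau\le\tau_0$, and take $h^2=6(1+\tau_0^2)$. If the expert is right, the gain over the sample averages is at least $(T-4\zeta)/(12(1+\tau_0^2))$. However wrong the expert is, the total excess risk is at most $\zeta/3$.

## 5. Applications

**Filters.** On a long sequence, a window of radius $k$ gives cliques of size $k+1$. By Corollary 1, no three-point filter dominates the raw data, even if it is nonlinear and varies with position. A five-point filter can. Among centered windows, a shift-equivariant filter needs seven points. On an image, the four-neighbor window is insufficient and the eight-neighbor window suffices.

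**Multipartite networks.** The balanced complete $k$-partite graph has $\alpha=\zeta=T/k$. For fixed $k$, safe pooling and parity fail although the degree is linear in $T$. Dominance holds exactly when $k\ge3$.

**Cliques and expanders.** Disjoint cliques of degree $D$ have $\alpha=\zeta=T/(D+1)$. Triangle-free, non-bipartite Ramanujan graphs (Lubotzky et al., 1988) have $m\le2\sqrt{D-1}$, so Lemma 1 gives $\zeta\asymp T/\sqrt D$. Both families allow safe pooling and parity as $D\to\infty$, but at different rates for parity.

**Safe pooling without parity.** Let $n$ be divisible by $8$, and join two points of $\{0,1\}^n$ when their Hamming distance is $3n/4$. Frankl and Rödl (1987) proved that $\alpha\le T^{1-c}$, so safe pooling is possible.

The graph is vertex- and edge-transitive, and $(-1)^{x_1}$ is an eigenvector with eigenvalue $-D/2$. Hence $\zeta\ge T/3$ and parity fails. The graph is also triangle-free, because the three distances in a triangle sum to at most $2n$.

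## 6. Conclusions and Open Questions

Whether a pattern of ties supports multi-task estimation depends on the goal. Dominance is decided by cliques, safe pooling by the independence number, and parity with MTA by a semidefinite relative of the Lovász number. The impossibility results cover every local method of choosing similarities, including data-dependent and negative ones.

Several questions remain. Theorems 2–4 assume Gaussian averages with equal known variances. We do not know whether the tests in Theorem 2 can be computed efficiently. We also do not know which networks can match MTA when its similarity is tuned to the unknown $\mu$. Theorem 3 shows that $\zeta=o(T)$ is necessary for this, but we have not shown it to be sufficient.

## Appendix A: Proofs of Theorem 1 and Corollary 1

If the baselines are dominated on a clique, use the dominating rule there and the baselines elsewhere. We prove the converse.

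Call a set $U$ of tasks *productive* if there is an estimator $(\delta_t)_{t\in U}$ with these properties:

- each $\delta_t$ uses only the data in $S_t\cap U$;
- its total risk on $U$ never exceeds that of the baselines;
- some task is *active*, meaning that $\delta_t\ne b_t$ with positive probability.

By hypothesis, the set of all tasks is productive. Take a minimal productive set $U$ and an estimator $\delta$ for it. The midpoint $(\delta+b)/2$ has risk

$$\tfrac12R(\delta)+\tfrac12R(b)-\tfrac14\mathrm E\|\delta-b\|^2 .$$

By mutual absolute continuity, we may therefore assume that $\delta$ has strictly smaller risk than $b$ at every parameter.

**Step 1: Every active task sees all of $U$.** Suppose $s$ is active and $u\in U\setminus S_s$. Choose a prior $\pi_k$ on $\theta_u$ under which $b_u$ is within $1/k$ of Bayes optimal.

Fix the other parameters. The other tasks' data are independent of $(\theta_u,X_u)$, so $\delta_u$ is a randomized single-task rule. Its Bayes risk is at least that of $b_u$ minus $1/k$. Consequently, the $\pi_k$-averaged risk on $U\setminus\{u\}$ exceeds the baseline risk there by at most $1/k$.

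For $t\ne u$, obtain $\delta_t^k$ from $\delta_t$ by integrating $X_u$ against its marginal law under $\pi_k$. This preserves locality. By Jensen's inequality, $\delta^k$ has excess risk at most $1/k$ at every parameter. Also $\delta_s^k=\delta_s$, since $s$ does not see $u$.

The sequence $\delta^k$ is bounded in $L^2$ under any one fixed parameter. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge in $L^2$, and along a subsequence almost surely. The almost sure convergence holds under every parameter.

The limit is local. Convexity and Fatou's lemma show that it has no excess risk, and $s$ is still active. Thus $U\setminus\{u\}$ is productive, contradicting minimality.

**Step 2: Every task in $U$ is active.** Suppose $\delta_u=b_u$. Fix $\theta_u$ and integrate out $X_u$ under $P_{u,\theta_u}$. The resulting local rule on $U\setminus\{u\}$ has strictly smaller risk than the baselines. That set is again productive, a contradiction.

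By the two steps, $U$ is a clique on which the baselines are dominated. This proves Theorem 1. The first assertion of Corollary 1 follows because $Y\sim\mathcal N(\mu,I_k)$ is admissible exactly when $k\le2$ (Stein, 1956).

**The equivariant case.** On a four-task clique, keep the grand mean and apply the James–Stein estimator in its three-dimensional orthogonal complement. This gives an equivariant dominating rule.

For the converse, require equivariance in the definition of a productive set. We check that Step 1 preserves it. Take $\pi_k=\mathcal N(0,k)$, let $p_k$ be the $\mathcal N(0,k+1)$ density, and put $g_t=\delta_t-Y_t$. Equivariance and Cauchy–Schwarz give

$$|g_t^k(y+m\mathbf 1)-g_t^k(y)|^2=\Big|\int g_t(y,z)\,[p_k(z+m)-p_k(z)]\,dz\Big|^2\le\big(e^{m^2/(k+1)}-1\big)\int g_t(y,z)^2p_k(z)\,dz.$$

The last integral has bounded expectation over $y\sim\mathcal N(0,I)$, because the risk is bounded. The limit in Step 1 is therefore equivariant.

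It follows that in a minimal $U$, every active task is adjacent to all other tasks of $U$. Integrating out the inactive tasks as in Step 2 gives a dominating rule on the active ones. So there are at least three active tasks.

If $|U|=3$, then $\delta-Y$ is almost everywhere a function of the projection of $Y$ onto $\mathbf 1^\perp$. The risk in direction $\mathbf 1$ is then at least $1$, so $\delta$ yields a dominating rule in dimension two, which is impossible. Hence $|U|\ge4$. Three active tasks and any fourth task of $U$ form a clique. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 2

### B.1 Lower bounds

Consider a prior with $\mu_t=a$. Suppose the resulting law of $Y_{S_t}$ has a density, relative to its law at $\mu=0$, with second moment at most $B$. Cauchy–Schwarz gives $(\mathrm E\delta_t)^2\le B\,r_t(\delta,0)$. Hence the prior average of the risk satisfies

$$\mathrm E\,r_t(\delta,\mu)\ge(a-\mathrm E\delta_t)^2\ge a^2/2-B\,r_t(\delta,0). \tag{7}$$

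Let $\mu$ equal $a$ on a maximum independent set and $0$ elsewhere. Then $B=e^{a^2}$ for each task in that set. With $a=2$, inequality (7) gives $H+e^4P\ge\alpha$.

Next let the $\mu_s$ be independent, equal to $\pm2$ with probability $p/2$ each and otherwise $0$, where $p=(D+1)^{-1/2}$. Conditionally on either nonzero value of $\mu_t$, we may take

$$B=e^4\big(1+p^2(\cosh4-1)\big)^D\le e^{31}.$$

Thus $H\ge p(T-e^{31}P)$. These two inequalities prove the lower bound in (1).

The first configuration also has $R(\delta,\mu)\ge\alpha a^2/2-e^{a^2}R(\delta,0)$. Since $a$ is arbitrary, statement 3 of Corollary 2 implies statement 1. Statement 2 plainly implies statement 3. Statement 1 implies statement 2 by the upper bound, which we now prove.

### B.2 Reduction to testing

Put

$$\varepsilon=\sqrt{\alpha/T},\qquad \ell=\log(eT/\alpha),\qquad M=4\sqrt\ell .$$

We use the Caro–Wei inequality (Caro, 1979; Wei, 1981): in every graph,

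$$\sum_t\frac1{d_t+1}\le\alpha. \tag{8}$$

Isolated tasks use $Y_t$ and are omitted from the sums involving tests below. For any other task, let bars with subscripts denote averages over the indicated set, and define

$$U_t=Y_t-\bar Y_{S_t},\qquad Q_t=Y_{\partial t}-\bar Y_{\partial t}\mathbf 1 .$$

The variables $\bar Y_{S_t}$, $U_t$ and $Q_t$ are independent, because they come from orthogonal projections. Moreover $U_t\sim\mathcal N(\Delta_t,v_t)$, where

$$v_t=\frac{d_t}{d_t+1}\ge\frac12,\qquad \Delta_t=v_t(\mu_t-\bar\mu_{\partial t}).$$

Given a test $\psi_t(Q_t)\in[0,1]$, set

$$\delta_t=Y_t-\psi_t(Q_t)\,1\{|U_t|\le M\}\,U_t .$$

This rule is local and shift-equivariant, and lies between $Y_t$ and $\bar Y_{S_t}$. Independence and convexity give

$$r_t(\delta,\mu)\le1+k_t(\Delta_t)\,\mathrm E_\mu\psi_t,\qquad k_t(\Delta)=\mathrm E\big[(\Delta^2-(U-\Delta)^2)\,1\{|U|\le M\}\big], \tag{9}$$

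where $U\sim\mathcal N(\Delta,v_t)$. Always $k_t(\Delta)\le\Delta^2$. With $Z$ standard normal, we also have

$$\begin{aligned}
k_t(\Delta)&\le\Delta^2-v_t+\mathrm E\big[Z^21\{|Z|>M-\tfrac12\}\big]\le\Delta^2-v_t+C\varepsilon &&\text{if }|\Delta|<\tfrac12,\\
k_t(\Delta)&\le\Delta^2e^{-\Delta^2/8}\le C\varepsilon &&\text{if }|\Delta|\ge2M.
\end{aligned} \tag{10}$$

Define

$$F(\psi,\mu)=\sum_t(1-\mathrm E_0\psi_t)+\sum_t\Delta_t^2\,1\{\tfrac12\le|\Delta_t|<2M\}\,\mathrm E_\mu\psi_t .$$

By (8)–(10),

$$P(\delta)+H(\delta)\le\alpha+C\varepsilon T+\sup_\mu F(\psi,\mu).$$

It remains to find tests with $\sup_\mu F\le C\varepsilon\ell T$. The families of tests form a convex, weak-* compact set, on which each $F(\cdot,\mu)$ is affine and continuous. By the minimax theorem (Sion, 1958), it suffices to obtain $\mathrm E_\pi F\le C\varepsilon\ell T$ separately for each finitely supported prior $\pi$.

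Fix $\pi$, and let $a$ range over the numbers $\frac12,1,2,4,\dots$ that are below $2M$. Let $B_{t,a}$ be the event $a\le|\Delta_t|<2a$. Let $q_{t,a}$ be the density of the sub-probability measure $\Pr(Q_t\in\cdot\,,\,B_{t,a})$ relative to the law of $Q_t$ at $\mu=0$. Set

$$\psi_t=\prod_a1\{q_{t,a}\le1\},\qquad p_{t,a}=\mathrm E_0\min(1,q_{t,a}).$$

Then $1-\mathrm E_0\psi_t\le\sum_ap_{t,a}$ and $\mathrm E[1_{B_{t,a}}\psi_t]\le p_{t,a}$. Therefore

$$\mathrm E_\pi F\le8\sum_aa^2\sum_tp_{t,a}.$$

We will show that

$$\sum_tp_{t,a}\le C\varepsilon T\big(1+\sqrt\ell/a\big). \tag{11}$$

Summing over $a$ then gives $\mathrm E_\pi F\le C\varepsilon T(M^2+M\sqrt\ell)\le C\varepsilon\ell T$, as required.

### B.3 Proof of (11)

Fix $a$ and drop it from the subscripts. Tasks with $p_t<\varepsilon$ contribute at most $\varepsilon T$, so consider a task with $p_t\ge\varepsilon$.

**Step 1: A configuration that escapes the test has a small mean signal.** Define

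$$\chi_t=1_{B_t}\min\{1,1/q_t(Q_t)\}\in[0,1].$$

Then $\mathrm E\chi_t=p_t$. For $s\in\partial t$, put $\nu_s=\mu_s-\bar\mu_{\partial t}$ and $\tilde Y_s=Y_s-\bar\mu_{\partial t}$. Given $\mu$, we have $\tilde Y\sim\mathcal N(\nu,I)$.

The vector $\tilde Y$ equals $Q_t$ plus $\mathbf 1$ times a $\mathcal N(0,1/d_t)$ variable independent of $(\mu,Q_t)$. Consequently, for functions $f$ of at most linear growth,

$$\mathrm E[\chi_tf(\tilde Y)]=\mathrm E_0\big[\min\{1,q_t(Q_t)\}\,f(Y_{\partial t})\big]. \tag{12}$$

We need one elementary bound. Suppose $\mathrm Ee^{u\xi}\le e^{u^2/2}$ for all $u>0$, and $\chi\in[0,1]$ has mean $p$. Jensen's inequality gives $\mathrm E[\chi\xi]/p\le u/2+u^{-1}\log(1/p)$. Optimizing over $u$ yields

$$\mathrm E[\chi\xi]\le p\sqrt{2\log(1/p)}. \tag{13}$$

For a unit vector $w$, the function $f(y)=\sum_sw_s|y_s|$ is 1-Lipschitz. By Gaussian concentration, (13) applies to $f(Y_{\partial t})-\mathrm E_0f(Y_{\partial t})$ under $\mu=0$. It also applies to $\mathrm E[f(\tilde Y)\mid\mu]-f(\tilde Y)$ under the prior.

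Add the two bounds, using (12) and $2\log(1/p_t)\le\ell$. With $\varphi(x)=\mathrm E|x+Z|-\mathrm E|Z|$, the result is

$$\mathrm E\Big[\chi_t\sum_{s\in\partial t}w_s\varphi(\nu_s)\Big]\le2p_t\sqrt\ell .$$

Since $w$ was arbitrary,

$$\sum_{s\in\partial t}\big(\mathrm E[\chi_t\varphi(\nu_s)]\big)^2\le4\ell p_t^2. \tag{14}$$

The function $\varphi$ is even and convex, and vanishes only at $0$. Since $a\ge\frac12$, it satisfies $\varphi(x)\ge ca$ whenever $|x|\ge a/2$.

**Step 2: Neighbors of the same color contribute to the signal.** Give each task $s$ the color $\lfloor2\mu_s/a\rfloor\bmod10$. If $s$ and $t$ have the same color, then $\mu_s-\mu_t$ is within $a/2$ of $5a\mathbb Z$.

On $B_t$ we have $a\le|\mu_t-\bar\mu_{\partial t}|<4a$, so $\mu_t-\bar\mu_{\partial t}$ is at distance at least $a$ from $5a\mathbb Z$. Hence, on $B_t$, every neighbor $s$ with the color of $t$ satisfies $|\nu_s|\ge a/2$ and $\varphi(\nu_s)\ge ca$.

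**Step 3: Compare two independent copies.** Draw an independent copy of $(\mu,Y)$, denoted by primes. Let $n_t$ be the number of neighbors that share the color of $t$ in both copies.

The left side of (14) equals $\mathrm E[\chi_t\chi_t'\sum_s\varphi(\nu_s)\varphi(\nu_s')]$, and all terms are non-negative. Step 2 therefore gives

$$\mathrm E[\chi_t\chi_t'n_t]\le C\ell p_t^2/a^2 .$$

Since $\mathrm E[\chi_t\chi_t']=p_t^2$, Jensen's inequality gives

$$\mathrm E\frac1{1+n_t}\ge\mathrm E\frac{\chi_t\chi_t'}{1+n_t}\ge\frac{p_t^2}{1+C\ell/a^2}.$$

The pairs of colors divide $G$ into at most $100$ induced subgraphs, each with independence number at most $\alpha$. The degree of $t$ in its subgraph is $n_t$. By (8), $\sum_t(1+n_t)^{-1}\le100\alpha$ for every outcome. Thus

$$\sum_{t:\,p_t\ge\varepsilon}p_t^2\le100\,\alpha\,(1+C\ell/a^2).$$

Cauchy–Schwarz now proves (11), and with it the upper bound in (1).

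### B.4 Proof of (2)

The laws of $Q_t$ under $\mu$ and under $0$ have densities satisfying $\int(\sqrt{f_\mu}-\sqrt{f_0})^2\le\|\nu\|^2/4$. Hence

$$1-\mathrm E_\mu\psi_t\le2(1-\mathrm E_0\psi_t)+\|\nu\|^2/2 .$$

Use (9) and (10) when $|\Delta_t|<\frac12$, and $r_t\le1+\Delta_t^2\le5\Delta_t^2$ otherwise. In both cases,

$$r_t\le\frac1{d_t+1}+C\varepsilon+2(1-\mathrm E_0\psi_t)+5\big(\Delta_t^2+\|\nu\|^2\big).$$

Orthogonality gives $\Delta_t^2+\|\nu\|^2\le\sum_{s\in S_t}(\mu_s-\bar\mu)^2$. Each task belongs to at most $D+1$ of the sets $S_t$, so summing over $t$ proves (2). ∎

## Appendix C: Proofs of Theorem 3 and Lemma 1

**The exact formula.** Put $K(V)=(I-V)^\top(I-V)-(I-W_A)^2$. The excess risk of $VY$ is

$$\mu^\top K(V)\mu+\|V\|_F^2-\|W_A\|_F^2 .$$

This proves "$\le$" in (4).

For the converse, give $\mu$ the prior $\mathcal N(0,\Gamma)$. The best local estimator is $\delta_t=\mathrm E[\mu_t\mid Y_{S_t}]$, which is linear with matrix in $\mathcal M_G$. For every $k$, it follows that

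$$\mathrm{Reg}(G,A)+\|W_A\|_F^2\ \ge\ \max_{\Gamma\succeq0,\ \operatorname{tr}\Gamma\le k}\ \min_{V\in\mathcal M_G}\big[\|V\|_F^2+\operatorname{tr}(\Gamma K(V))\big].$$

The bracket is convex in $V$ and affine in $\Gamma$, and $\Gamma$ ranges over a compact convex set. By the minimax theorem, the right side equals

$$\min_{V\in\mathcal M_G}\big[\|V\|_F^2+k\,\lambda_{\max}(K(V))_+\big].$$

Taking $V=I$ bounds this value by $T$. The minimizers $V_k$ are therefore bounded and satisfy $\lambda_{\max}(K(V_k))\le T/k$. Any limit point is feasible in (4), which proves "$\ge$".

**Constant similarity.** Write $V=(1-\lambda)I+\lambda W$. The constraint in (4) becomes $(I-W)^\top(I-W)\preceq I-J/T$. This is equivalent to the constraints in (3), and can be rewritten as

$$W+W^\top-W^\top W\succeq J/T. \tag{15}$$

The objective in (4) becomes

$$2\lambda(1-\lambda)(\operatorname{tr}W-1)+\lambda^2(\|W\|_F^2-1).$$

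From $W\mathbf 1=\mathbf 1$ and the trace of (15), we have $1\le\|W\|_F^2\le2\operatorname{tr}W-1$. This proves (5).

**Proof of Lemma 1.** We use the following results of Lovász (1979).

- $\vartheta$ is the maximum of $\operatorname{tr}(JX)$ over matrices $X\succeq0$ of trace one that vanish on edges.
- $\vartheta$ is also the maximum of $\sum_t\langle u,x_t\rangle^2$ over unit vectors $u,x_1,\dots,x_T$ with $x_s\perp x_t$ on edges.
- $\vartheta\ge\alpha$, and $\vartheta=Tm/(D+m)$ for regular edge-transitive graphs.

Take unit vectors $x_t$ that are orthogonal on edges. Their Gram matrix has inner product $\operatorname{tr}W$ with any $W\in\mathcal M_G$. Since (15) implies $W+W^\top\succeq J/T$, we obtain

$$\zeta\ge\frac1{2T}\Big\|\sum_tx_t\Big\|^2. \tag{16}$$

For part 1, take vectors attaining $\vartheta$, with signs chosen so that $\langle u,x_t\rangle\ge0$. Then $\|\sum_tx_t\|\ge\sum_t\langle u,x_t\rangle\ge\vartheta$, and (16) applies.

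For part 2, let $A_G$ be the adjacency matrix. The matrix $(A_G+mI)/(D+m)$ is feasible in (3) and has the stated trace.

For part 3, average a minimizer of (3) over the automorphisms of $G$. It then has constant diagonal $\zeta/T$ and unit column sums. Its symmetric part $W'$ is positive semidefinite and fixes $\mathbf 1$, so $W'\succeq J/T$. For $X$ attaining $\vartheta$,

$$\zeta/T=\operatorname{tr}(W'X)\ge\vartheta/T .$$

Part 2 gives the reverse inequality.

For part 4 we adapt a vector construction used for Max-Cut by Carlson et al. (2021). With $u,e_1,\dots,e_T$ orthonormal, consider

$$e_t-D^{-1/2}\sum_{s\in\partial t}e_s+(2/\sqrt D)^{1/2}\,u .$$

Adjacent tasks have no common neighbor, so these vectors are orthogonal on edges. Their norms are at most $2$. After normalization, each has inner product at least $(2\sqrt D)^{-1/2}$ with $u$. Inequality (16) completes the proof. ∎

## Appendix D: Proof of Theorem 4

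Let $\omega\sim\mathcal N(0,h^{-2})$ be independent of the data, and put $z_t=e^{i\omega Y_t}$. Since $\mathrm E_\omega[\omega\sin\omega x]=h^{-2}xe^{-x^2/(2h^2)}$, the correction $g=\delta-Y$ satisfies

$$g_t=\mathrm E_\omega\Big[\omega\sum_sW_{ts}\sin\omega(Y_s-Y_t)\Big].$$

The inner sum has absolute value at most $|(Wz)_t|$. Jensen's inequality and differentiation give

$$\|g\|^2\le\mathrm E_\omega\big[\omega^2\|Wz\|^2\big],\qquad -2\operatorname{div}g=\mathrm E_\omega\big[\omega^2z^*(W+W^\top)z\big]-\frac{2\zeta}{h^2}.$$

The function $g$ and its derivatives are bounded. The risk identity of Stein (1981) and (15) therefore yield

$$T-R(\delta,\mu)=\mathrm E\big[-2\operatorname{div}g-\|g\|^2\big]\ \ge\ \frac1T\,\mathrm E\Big[\omega^2\Big|\sum_tz_t\Big|^2\Big]-\frac{2\zeta}{h^2}.$$

The expectation on the right is non-negative. Also, $\cos x\ge1-x^2/2$ gives

$$\mathrm E_Y\Big|\sum_tz_t\Big|^2\ge T^2\big(1-\omega^2(1+\tau^2)\big).$$

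Substituting $\mathrm E\omega^2=h^{-2}$ and $\mathrm E\omega^4=3h^{-4}$ proves the theorem. ∎
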